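# Computational limits of Bayesian set inference in partially identified convex models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao and Simoni (2019) obtain a credible set for a convex identified set by expanding its estimate by a posterior quantile. We study how closely this set can be matched in polynomial time. The main setting is their fixed design interval regression, with Gaussian moments of arbitrary known covariance. Assume SZK ⊄ BPP, which holds if, for example, quadratic residuosity has no randomized polynomial-time algorithm. Consider polynomial-time confidence sets of any shape that cover the identified set with probability $1-\tau>1/2$. For covariances of rank at most $p$, the infimum of the worst-case ratio of their radius to the credible radius is exactly $\chi_{p,\tau}/z_\tau$, the ratio of the upper $\tau$-quantiles of $\chi_p$ and $\mathcal N(0,1)$. Scheffé's projection is therefore optimal in the worst case. For nonsingular covariances the worst-case ratio is at least a power of the dimension. We also prove an unconditional lower bound for procedures that examine a smooth model one direction at a time.

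*JEL classification:* C11, C12, C63

*Keywords:* Partial identification; Bayesian credible sets; Support function; Projection; Computational complexity

## 1. Introduction

Computation is a central concern in partially identified models, and convexity is one of the main ways to ease it. A compact convex identified set $\Theta(\phi)\subset\mathbb R^d$ is described by its support function
$$S_\phi(\nu)=\sup_{\theta\in\Theta(\phi)}\nu^T\theta,$$
where $\phi$ is point identified. Liao and Simoni (2019) propose the Bayesian credible set (BCS) that expands $\Theta(\hat\phi)$ by $q_\tau/\sqrt n$, where $q_\tau$ is the posterior $1-\tau$ quantile of
$$\sqrt n\sup_{\|\nu\|=1}\big(S_\phi(\nu)-S_{\hat\phi}(\nu)\big).$$
They establish its frequentist coverage under a local linear approximation (LLA),
$$S_\phi(\nu)-S_{\hat\phi}(\nu)\approx A(\nu)^T(\phi-\hat\phi).\tag{1.1}$$

Their Algorithm 1 evaluates (1.1) at $G$ random directions. They note that the cost depends on $d$, and that a closed-form support function offers partial relief.

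We ask how far this algorithm can be improved. One could choose directions adaptively, use a convex relaxation, or let the width of the set vary with the direction. We allow all of these, and require only that membership in the reported set can be decided in polynomial time.

### 1.1. Overview of our results

The first two results concern the interval regression in Section 6.2 of Liao and Simoni (2019), with Gaussian moments of arbitrary known covariance. There the support function has a closed form and (1.1) is exact.

*Confidence sets of any shape.* If the covariance has rank at most $p$, projecting a confidence ellipsoid for $\phi$ gives a radius at most $\chi_{p,\tau}/z_\tau$ times that of the BCS. Assuming SZK ⊄ BPP, no valid polynomial-time procedure guarantees a smaller factor (Theorem 3.1). At the 95% level the factor is 2.60 for $p=10$ and 6.78 for $p=100$. For nonsingular covariances the worst-case factor is at least $d^c$, for some $c>0$.

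*The critical value.* Unless NP ⊆ BPP, $q_\tau$ cannot be approximated within a factor $d^c$ in polynomial time, even when $p=1$ (Theorem 3.2).

*The number of directions.* We construct smooth, strictly convex models in which a valid procedure that examines $e^{o(p)}$ directions must sometimes be nearly as wide as projection in a typical direction, although $q_\tau=o(\sqrt p)$ (Theorem 4.1). This needs no complexity assumption.

The intuition is as follows. The correct width in one direction depends on how many different errors occur in the other directions. If all errors are multiples of one Gaussian variable, a normal quantile suffices. If they fill a $p$-dimensional sphere, a $\chi_p$ quantile is needed. We build designs for which an efficient procedure cannot tell these cases apart, even when it is shown a direction with a large error.

### 1.2. Related literature

Three lines of work are close to ours.

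The first concerns computing a prescribed geometric quantity. Maximizing the Euclidean norm over a parallelotope is NP-hard (Bodlaender et al., 1990). Hardness of approximating $q_\tau$ within a constant below $\sqrt{\pi/2}$ can be deduced from Briët et al. (2017). Froese et al. (2025) prove that it is NP-hard to decide whether a network with one hidden ReLU layer takes a positive value. Brieden et al. (2001) give oracle lower bounds for radii of convex bodies. Such results do not exclude a short confidence set whose radius is never computed.

The second concerns computing particular statistical regions. Suess et al. (2017) prove hardness for optimal error regions in quantum tomography, and Gao et al. (2025) for small balls containing a given probability mass. Berk et al. (2013) compare an exact simultaneous critical value, which is expensive to compute, with that of Scheffé (1953). Our lower bound applies to sets of every shape and gives the exact worst-case loss.

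The third concerns gaps between efficient and unrestricted inference, as in Berthet and Rigollet (2013) and Zhang et al. (2014). Like the latter, we use a worst-case complexity assumption. We know of no earlier result of this kind for identified sets; Molinari (2020) surveys their computation.

We borrow three tools: the commitments of Ong and Vadhan (2008), the quadratic consistency test of Arora et al. (1998), and the sampling of Fourier representations used by Barron (1993).

Section 2 sets up the problem, Sections 3 and 4 state the results, and Section 5 discusses their scope. Proofs are in the Appendix. Throughout, $\tau\in(0,1/2)$ is fixed and $Z\sim\mathcal N(0,I_p)$. We write $z_\alpha$ and $\chi_{p,\alpha}$ for the upper $\alpha$-quantiles of $\mathcal N(0,1)$ and $\|Z\|$, and TV for total variation distance.

## 2. General setup

### 2.1. The model

An *instance* consists of a rational symmetric positive definite $d\times d$ matrix $\Sigma$, a nonzero rational $2d\times p$ matrix $D$, and a sample size $n$. For $\phi=(\phi_1,\phi_2)\in\mathbb R^{2d}$, let
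$$\Theta(\phi)=\{\theta\in\mathbb R^d:\ \phi_1\le\Sigma\theta\le\phi_2\}.$$
The true value $\phi_0$ has each lower endpoint strictly below the corresponding upper endpoint. We observe
$$\hat\phi\sim\mathcal N(\phi_0,DD^T/n),$$
and call $p$ the number of factors. We use the diffuse limit of a Gaussian prior, so the posterior is $\mathcal N(\hat\phi,DD^T/n)$.

**Example 2.1** (*Repeated measurements*)**.** Each of $n$ individuals is measured at $d$ fixed design points, the rows of $\Sigma$. The outcome vector has mean $\Sigma\theta$ and is only known to lie between observed vectors $Y_1$ and $Y_2$. Then $\phi=(EY_1,EY_2)$, and the model above is the Gaussian approximation to the sample means, with $DD^T=\operatorname{Var}(Y_1,Y_2)$. □

Let $m_+$ and $m_-$ be the positive and negative parts of $m=\Sigma^{-1}\nu$. Then
$$S_\phi(\nu)=m_+^T\phi_2-m_-^T\phi_1=:A(\nu)^T\phi .$$
We keep this formula when $\Theta(\phi)$ is empty. Define
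$$a(\nu)=D^TA(\nu),\qquad J(z)=\sup_{\|\nu\|=1}a(\nu)^Tz,\qquad\sigma=\sup_{\|\nu\|=1}\|a(\nu)\|.$$
The critical value $q_\tau$ is the $1-\tau$ quantile of $J(Z)$. Considering a direction that attains $\sigma$ gives
$$q_\tau\ge z_\tau\sigma.\tag{2.1}$$

For $r\ge0$, let
$$B(r)=\{\theta:\ \nu^T\theta\le S_{\hat\phi}(\nu)+r/\sqrt n\ \text{ for all }\|\nu\|=1\}.$$
This is the $r/\sqrt n$-expansion of $\Theta(\hat\phi)$ whenever that set is nonempty. The BCS is $B(q_\tau)$. Writing $\phi_0=\hat\phi+DZ/\sqrt n$, we have $\Theta(\phi_0)\subset B(r)$ exactly when $J(Z)\le r$. Thus the BCS has coverage at least $1-\tau$ for every $n$ and $d$.

### 2.2. Polynomial-time procedures

A *procedure* receives an instance, the digits of $\hat\phi$, a random seed and a rational point $\theta$, and accepts or rejects $\theta$. The seed is the same for all $\theta$. Let $C$ be the set of accepted points. The procedure is:

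- *polynomial-time* if its running time is polynomial in $n$ and the bit lengths of $\Sigma,D,\theta$;
- *valid* if $P_{\phi_0}(\Theta(\phi_0)\cap\mathbb Q^d\subset C)\ge1-\tau$ for every $\phi_0$;
- $(\rho,\beta)$-*accurate* if $P_{\phi_0}(C\subset B(\rho q_\tau))\ge1-\beta$ for every $\phi_0$.

The set $C$ need not be convex, and the procedure need not know its radius. With no limit on computation, the BCS is valid and $(1,0)$-accurate.

Let BPP be the class of promise problems decidable in randomized polynomial time, and SZK the class with statistical zero-knowledge proofs (Sahai and Vadhan, 2003).

**Assumption 2.1.** SZK ⊄ BPP.

This holds if either quadratic residuosity or graph isomorphism lies outside BPP. We use SZK only through the following result. A quantity is *negligible* if it decays faster than every power of the input length $|x|$.

**Fact 2.1** (Ong and Vadhan, 2008)**.** *Every problem in SZK has a polynomial-time sampler and a polynomial-time check with the following properties. Given an input $x$ and a bit $b$, the sampler produces a commitment $t$ and an opening $o$ such that $(x,t,b,o)$ passes the check. Moreover:*

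*(i) if $x$ is a YES input, the laws of $t$ for $b=0$ and $b=1$ have negligible TV distance;*

*(ii) if $x$ is a NO input, then, except with negligible probability, no $o'$ makes $(x,t,1-b,o')$ pass the check.*

Here $t$ is the transcript of their public-coin commitment protocol, with both parties simulated honestly.

**Example 2.2** (*Quadratic residuosity*)**.** The input is a modulus $M$ and a unit $e$, and the question is whether $e$ is a square modulo $M$. Take $t=e^bo^2\bmod M$ for a random unit $o$. If $e$ is a square, the law of $t$ does not depend on $b$. Otherwise $t$ determines $b$. □

## 3. Lower bounds for the fixed design interval regression

### 3.1. Confidence sets of any shape

The benchmark is the classical projection set
$$C_{\rm proj}=\bigcup_{\|z\|\le\chi_{p,\tau}}\Theta(\hat\phi+Dz/\sqrt n).$$

**Proposition 3.1.** *For every $\rho>\chi_{p,\tau}/z_\tau$, a finite-precision version of $C_{\rm proj}$ is polynomial-time, valid and $(\rho,0)$-accurate on all instances with $p$ factors.*

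Our main result is the matching lower bound.

**Theorem 3.1** (*Optimality of projection*)**.** *Suppose Assumption 2.1 holds, and let $0\le\beta<1-\tau$.*

*(i) Let $p\ge1$ and $0<\rho<\chi_{p,\tau+\beta}/z_\tau$. No polynomial-time procedure is valid and $(\rho,\beta)$-accurate on all instances with $p$ factors.*

*(ii) There is $c>0$ such that no polynomial-time procedure is valid and $(d^c,\beta)$-accurate on all instances with $DD^T$ nonsingular.*

Taking $\beta=0$ gives, under Assumption 2.1 and for every $p$,
$$\inf\{\rho:\ \text{some valid polynomial-time procedure is }(\rho,0)\text{-accurate}\}=\frac{\chi_{p,\tau}}{z_\tau}.$$
The dimension $d$ is unrestricted in this statement. Since $\chi_{p,\alpha}/\sqrt p\to1$ for fixed $\alpha$, allowing the set to be wide with probability $\beta$ does not change the leading term $\sqrt p/z_\tau$.

### 3.2. The critical value

Let $\tilde q_\tau$ be the $1-\tau$ quantile of $\sup_{\|\nu\|=1}|a(\nu)^TZ|$. Liao and Simoni (2019) use it for their uniform credible band.

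**Theorem 3.2.** *There is $c>0$ such that, unless NP ⊆ BPP, no randomized polynomial-time algorithm returns a number in $[q_\tau,d^cq_\tau]$ with probability at least $2/3$ on every instance with one factor. The same holds for $\tilde q_\tau$.*

**Remark 3.1.** For $p=1$ and $\tau=0.05$, Proposition 3.1 gives an efficiently computable valid set inside $B(1.2\,q_\tau)$. Hardness of the critical value therefore does not imply hardness of inference, and Theorem 3.1 requires a different argument.

### 3.3. Encoding circuits in the design

Both theorems rest on the following lemma. It shows that the set of error loadings $a(\nu)$ can imitate the range of any Boolean circuit. Circuits output each real coordinate in the finite binary form $-b_0+\sum_{i\ge1}2^{-i}b_i$.

**Lemma 3.1.** *Let a Boolean circuit compute a map $F$ into the unit ball of $\mathbb R^p$, and let $\delta\in(0,1/2)$. Write $K=\operatorname{conv}(\{0\}\cup\operatorname{range}F)$. In time polynomial in the circuit size and $1/\delta$, a randomized algorithm constructs $(\Sigma,D)$ with $p$ factors and polynomially bounded entries. With probability at least $1-\delta$, both of the following hold:*

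*(a) $\operatorname{dist}(a(\nu),K)\le\delta$ for all $\|\nu\|\le1$;*

*(b) from any circuit input $s$ one can compute, in polynomial time, a rational $\nu_s$ with $\|\nu_s\|\le1$ and $\|a(\nu_s)-F(s)\|\le\delta$.*

## 4. Lower bound on the number of directions

In Theorem 3.1 the excess width may be confined to directions that are hard to find. For procedures that explore the model as Algorithm 1 does, it can occur in most directions.

Consider models
$$S_\phi(\nu)=\|\nu\|+A(\nu)^T\phi,\qquad\|\phi\|\le\bar\phi,\qquad\hat\phi\sim\mathcal N(\phi_0,I_p/n),\tag{4.1}$$
with $\sup_{\|\nu\|=1}\|A(\nu)\|=1$. Define $q_\tau$ as before, with $a=A$. Let $\hat\theta(\nu)=\nabla S_{\hat\phi}(\nu)$, the estimated boundary point with outer normal $\nu$.

A *call* at a direction reveals $A$ in an arbitrarily small neighborhood of that direction. It therefore reveals the support function, its maximizer and its derivatives there.

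A procedure *uses $G$ directions* if, for each unit $\nu$ and $r>0$, the event
$$\hat\theta(\nu)+r\nu/\sqrt n\in C$$
is determined by $\nu,r,\hat\phi$, the seed and $G$ adaptively chosen calls. This includes Algorithm 1 with any rescaling of its critical value, and any membership test making $G-1$ calls. Other computation is unrestricted in this section, so we take $C\subset\mathbb R^d$ and require coverage of all of $\Theta(\phi_0)$.

**Theorem 4.1.** *Let $\epsilon\in(0,1/4)$ and $2^d\ge(3/\epsilon)^{p+2}$. There are an integer $n_0$ and a finite family of models (4.1), whose identified sets have smooth boundaries with positive curvature, with the following property.*

*Suppose $n\ge n_0$ and a procedure using $G\ge1$ directions is valid on the family. Then, for every $r>0$, some model in the family and some $\phi_0$ satisfy*
$$q_\tau\le\sqrt{2\log(\lceil G^2/\epsilon\rceil/\tau)}$$
*and*
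$$P\big(\hat\theta(\nu)+r\nu/\sqrt n\in C\big)\ge1-\tau-4\epsilon-P\big((1-\epsilon)\|Z\|<r\big),$$
*where $\nu$ is uniform on the sphere and independent of the data and the seed.*

For fixed $\epsilon$ one may take $d$ proportional to $p$. With $r=(1-2\epsilon)\sqrt p$, the last probability tends to zero as $p\to\infty$. The procedure is then nearly as wide as projection in a typical direction, while $q_\tau=O(\sqrt{\log(2G)})$. Matching the BCS within a constant factor, with high probability, requires exponentially many directions in $d$.

## 5. Discussions

Convexity, an exact linear expansion and a closed-form support function do not suffice to make the accuracy of the BCS attainable in polynomial time. Under Assumption 2.1, the best worst-case guarantee for a given number of factors is that of projection.

These are worst-case results. The hard designs are ill-conditioned, though only polynomially so, and their errors have correlations of both signs. We make no claim about the homoskedastic design simulated by Liao and Simoni (2019). The lower bounds on width concern coverage of the whole identified set, and leave their marginal intervals unaffected.

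For nonsingular covariances, projection loses $O(\sqrt d)$. We do not determine the best exponent between our $c$ and $1/2$.

## Appendix A. Proofs

### A.1. Proof of Proposition 3.1

Write $\phi_0=\hat\phi+DZ/\sqrt n$. Coverage holds when $\|Z\|\le\chi_{p,\tau}$. For $\theta\in C_{\rm proj}$ and unit $\nu$,
$$\nu^T\theta\le S_{\hat\phi}(\nu)+\chi_{p,\tau}\sigma/\sqrt n.$$
By (2.1), $C_{\rm proj}\subset B(\chi_{p,\tau}q_\tau/z_\tau)$.

Membership is decided by minimizing $n\|z\|^2$ subject to $\theta\in\Theta(\hat\phi+Dz)$. With rational data, this convex quadratic program is solvable in polynomial time (Kozlov et al., 1980).

To obtain rational data, round $\chi_{p,\tau}^2$ and $\hat\phi_2$ up and $\hat\phi_1$ down. This preserves coverage. Directions proportional to $\pm\Sigma e_j$ show that $\sigma\ge\max_{i,j}|D_{ij}|/\|\Sigma\|$. Hence polynomially many digits make the added radius an arbitrarily small fraction of $\sigma/\sqrt n$. □

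### A.2. Proof of Lemma 3.1

Fix a rational $\eta\in[\delta/8,\delta/4]$. "Polynomial" refers to the circuit size and $1/\delta$.

*Step 1: a Fourier representation of the circuit.* Write the circuit with NAND gates and $k$ wires, and put $N=k^2$. For $\Gamma\in\mathbb F_2^{k\times k}$, let $b$ be its diagonal. A gate with inputs $i,j$ and output $l$ gives the affine equation $b_l=1+\Gamma_{ij}$.

Call $\Gamma$ *consistent* if all gate equations hold and $\Gamma=bb^T$. Consistent matrices correspond exactly to evaluations of the circuit. Write $\Gamma_s$ for the one with input $s$.

Let $I(\Gamma)$ be the indicator that all gate equations hold. Let $O(\Gamma)\in\mathbb R^p$ be the vector read from the output coordinates of $b$, so that $\|O\|\le\sqrt p$. For independent uniform $f,f'\in\mathbb F_2^k$, set
$$g(\Gamma)=E(-1)^{f^T\Gamma f'+(f^Tb)(f'^Tb)}=2^{-\operatorname{rank}(\Gamma+bb^T)}.$$
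Choose the smallest $j_0$ with $2^{j_0}\ge\sqrt p/\eta$, and let $H=I\,g^{j_0}O$. Then
$$H(\Gamma_s)=F(s),\qquad\|H(\Gamma)\|\le\eta\quad\text{for inconsistent }\Gamma.\tag{A.1}$$

Each factor of $H$ is the expectation of an efficiently sampled multiple of a character $(-1)^{\alpha\cdot\Gamma}$:

- For $I$, take a uniform linear combination of the gate equations. The coefficient is $\pm1$.
- For $g$, sample $f,f'$ and one of the four terms in
$$(-1)^{uv}=\tfrac12\big(1+(-1)^u+(-1)^v-(-1)^{u+v}\big).$$
The coefficient is $\pm2$.
- For $O$, sample one term of its expansion as an affine function of the $(-1)^{b_i}$. The coefficient is a vector of polynomially bounded norm.

Multiplying independent samples gives
$$H(\Gamma)=E\big[v(-1)^{\alpha\cdot\Gamma}\big],\qquad\alpha\in\{0,1\}^N,\quad\|v\|\le\Lambda.$$
The bound $\Lambda\ge1$ is polynomial because $2^{j_0}$ is.

*Step 2: extension to real arguments.* Obtain $\omega$ from $\alpha$ by giving its coordinates independent random signs. For $y\in\mathbb R^N$, define
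$$\bar H(y)=E[v\cos(\pi\omega^Ty)]=E\Big[v\prod_{i:\alpha_i=1}\cos(\pi y_i)\Big].$$
The right side equals $EH(\Gamma)$ when the entries of $\Gamma$ are independent with $E(-1)^{\Gamma_i}=\cos(\pi y_i)$. Thus $\bar H=H$ on $\{0,1\}^N$. By (A.1), $\operatorname{dist}(\bar H(y),K)\le\eta$ for every $y$.

Draw $L$ independent copies $(v_l,\omega_l)$ and put
$$H_L(y)=L^{-1}\sum_{l\le L}v_l\cos(\pi\omega_l^Ty).$$
Both $H_L$ and $\bar H$ are $\pi\Lambda\sqrt N$-Lipschitz and have period 2 in each coordinate. Apply Hoeffding's inequality to each of the $p$ coordinates, with tolerance $\eta/(2\sqrt p)$, on a grid in $[0,2]^N$ of mesh $\eta/(4\pi\Lambda N)$. A union bound shows that
$$L=O\big(p\Lambda^2\eta^{-2}N\log(p\Lambda N/\eta)\big)$$
suffices for $\sup_y\|H_L(y)-\bar H(y)\|\le\eta$ with probability at least $1-\eta$. We work on this event.

*Step 3: absolute values.* Put $\Omega=\lceil N/\eta\rceil$ and $T=\lceil\Omega N\Lambda/\eta\rceil$. Choose a compactly supported, continuous, piecewise linear function $h$ such that
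$$|h|\le1,\qquad|h(t)-\cos\pi t|\le\eta/\Lambda\quad\text{for }|t|\le T.$$
It can be chosen with polynomially many rational knots $\kappa_j$, rational values and bounded slopes. Compact support gives $h(t)=\sum_je_j|t-\kappa_j|$, where $e_j$ is half the jump of the slope at $\kappa_j$.

For $\xi=(y_0,y)\in\mathbb R^{N+1}$, define
$$a_0(\xi)=L^{-1}\sum_{l,j}e_jv_l\,|\Omega\omega_l^Ty-\kappa_jy_0|.$$
For $y_0\ne0$ this equals $|y_0|L^{-1}\sum_lv_l\,h(\Omega\omega_l^Ty/y_0)$.

Let $\|\xi\|\le1$. If $|y_0|\le\eta/\Lambda$, then $\|a_0(\xi)\|\le\eta$. Otherwise every argument of $h$ lies in $[-T,T]$, and
$$\big\|a_0(\xi)-|y_0|\bar H(\Omega y/y_0)\big\|\le2\eta.$$
Since $K$ is convex and contains zero, $\operatorname{dist}(a_0(\xi),K)\le3\eta$ in both cases.

The point $\xi_s=(1-\eta)(1,\Gamma_s/\Omega)$ has norm at most one. The last display gives $\|a_0(\xi_s)-F(s)\|\le3\eta$.

*Step 4: the design.* Write $a_0(\xi)=\sum_{i\le k'}c_i|w_i^T\xi|$ with $c_i\in\mathbb R^p$, and let $W$ have rows $w_i^T$. Put $d=N+1+k'$. For rational $\lambda>0$, define
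$$\Sigma^{-1}=\begin{pmatrix}I&\lambda W^T\\ \lambda W&\lambda^2(WW^T+I)\end{pmatrix}
=\begin{pmatrix}I&0\\ \lambda W&\lambda I\end{pmatrix}\begin{pmatrix}I&0\\ \lambda W&\lambda I\end{pmatrix}^T.$$
This matrix is positive definite.

Let $R$ be the $d\times p$ matrix whose first $N+1$ rows vanish and whose other rows are $c_i^T/\lambda$. Take $D=(-R^T,R^T)^T$. For $\nu=(\xi,\xi')$,
$$a(\nu)=R^T|\Sigma^{-1}\nu|=\sum_ic_i\,\big|w_i^T\xi+\lambda[(WW^T+I)\xi']_i\big|.$$
An inverse-polynomial $\lambda$ makes this differ from $a_0(\xi)$ by at most $\eta/2$ on the unit ball. If $D=0$, perturb one entry so that $a$ changes by at most $\eta/2$ there.

Properties (a) and (b) follow, with $\nu_s=(\xi_s,0)$. The triangular factorization shows that the entries of $\Sigma$ are polynomially bounded, as are those of $D$. □

### A.3. Proof of Theorem 3.1

Suppose a valid polynomial-time procedure is $(r/z_\tau,\beta)$-accurate on instances with $p$ factors, where
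$$P(\|Z\|>r+\gamma)\ge\tau+\beta+\gamma\tag{A.2}$$
for a constant $\gamma\in(0,1)$. We use it to decide an arbitrary problem in SZK. The argument allows $p$ to be fixed or polynomial in the input length $|x|$.

By Markov's inequality, (A.2) implies $r\le\sqrt{p/\tau}$. Set $\delta=c_0/p^2$, where $c_0\le\gamma/20$ is a sufficiently small constant depending on $\tau$ and $\gamma$.

*The reduction.* On input $x$, proceed as follows.

1. Draw $Z\sim\mathcal N(0,I_p)$. Round $Z/\|Z\|$ to a dyadic vector $u$ with $\|u\|<1$, making an error of at most $\delta$. This takes $\ell=O(p\log(p/\delta))$ bits.
2. Commit to each bit using Fact 2.1. Call the commitments $t_1,\dots,t_\ell$.
3. Form a circuit $F$ whose input is a list of $\ell$ bits and $\ell$ openings. It returns the vector encoded by the bits if all checks against $t_1,\dots,t_\ell$ pass and that vector has norm at most one. Otherwise it returns zero. The circuit depends only on $x$ and the commitments, and we know an input $s$ with $F(s)=u$.
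4. Apply Lemma 3.1 with fresh randomness to obtain $(\Sigma,D)$. Set $n=\lceil\delta^{-2}(\sum_{i,j}|D_{ij}|)^2\rceil$.
5. Independently draw $\hat\phi$ uniformly from $Q=[-2,-1]^d\times[1,2]^d$. Put $\phi_0=\hat\phi+DZ/\sqrt n$. If $\phi_0\notin Q$, answer NO.
6. Find a rational $\theta^*\in\Theta(\phi_0)$ with $\nu_s^T\theta^*\ge S_{\phi_0}(\nu_s)-\delta/\sqrt n$. To do so, place each coordinate of $\Sigma\theta^*$ just inside the appropriate endpoint.
7. Run the procedure on $(\Sigma,D,n,\hat\phi,\theta^*)$. Answer YES if it accepts, and NO otherwise.

The digits of $\hat\phi$ are fair coins. Polynomially many digits of $Z$ suffice, and can be simulated with negligible error. Since $n$ is polynomial, so is the running time. Below, $o(1)$ refers to $|x|\to\infty$.

We use one elementary bound twice. Translating the uniform law on $Q$ by a vector $w$ changes it by at most $\|w\|_1$ in TV. For a standard Gaussian $Z'$ independent of $D$, our choice of $n$ gives
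$$E\big[\|DZ'\|_1\mid D\big]/\sqrt n\le\delta.\tag{A.3}$$

*YES inputs.* By Fact 2.1(i), replacing all commitments by commitments to zero changes the joint law of $Z$ and the instance by $o(1)$ in TV. After this replacement they are independent.

Given the instance and $Z$, the vector $\phi_0$ is uniform on $Q+DZ/\sqrt n$. By (A.3), replacing this law by the uniform law on $Q$, while keeping $\hat\phi=\phi_0-DZ/\sqrt n$, costs at most $\delta$ in TV. In the resulting experiment, $\hat\phi$ has exactly the sampling distribution under $\phi_0$.

The event $\{\phi_0\in Q,\ \Theta(\phi_0)\cap\mathbb Q^d\subset C\}$ does not involve the openings, so these comparisons apply to it. In the actual reduction this event implies $\theta^*\in C$. Validity therefore gives
$$P(\text{answer YES})\ge1-\tau-\delta-o(1).\tag{A.4}$$

*NO inputs.* Except with probability $\delta+o(1)$, the range of $F$ is contained in $\{0,u\}$ and the conclusions of Lemma 3.1 hold. Property (a) then gives
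$$J(z)\le(u^Tz)_++\delta\|z\|\quad\text{for all }z.$$
A standard Gaussian vector has norm above $\sqrt{p/\delta}$ with probability at most $\delta$. Hence
$$q_\tau\le z_{\tau-\delta}+\sqrt{p\delta},\qquad\text{so}\qquad rq_\tau/z_\tau\le r+\gamma/2.\tag{A.5}$$
The second inequality uses $r\le\sqrt{p/\tau}$ and $\delta=c_0/p^2$ with $c_0$ small.

Property (b) gives
$$\sqrt n\big(\nu_s^T\theta^*-S_{\hat\phi}(\nu_s)\big)\ge a(\nu_s)^TZ-\delta\ge(1-2\delta)\|Z\|-\delta.\tag{A.6}$$
For small $c_0$, this exceeds $r+\gamma/2$ whenever $\|Z\|>r+\gamma$. Since $\|\nu_s\|\le1$, we then have $\theta^*\notin B(rq_\tau/z_\tau)$.

Given the instance, $\hat\phi$ is uniform on $Q$. By (A.3), this law is within $\delta$ of the law of data generated from a parameter uniform on $Q$. Accuracy thus implies
$$P\big(C\not\subset B(rq_\tau/z_\tau)\big)\le\beta+\delta.$$
A union bound and (A.2) yield
$$P(\text{answer YES})\le P(\|Z\|\le r+\gamma)+\beta+2\delta+o(1)\le1-\tau-\gamma+2\delta+o(1).\tag{A.7}$$

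For long inputs, (A.4) and (A.7) differ by at least $\gamma/2$. Independent repetitions decide the problem in randomized polynomial time.

*Part (i).* Take $r=\rho z_\tau<\chi_{p,\tau+\beta}$. By continuity, (A.2) holds for some $\gamma>0$. The reduction then contradicts Assumption 2.1.

*Part (ii).* Fix a problem in SZK outside BPP. Take $p=|x|$, $r=\sqrt p/2$ and $\gamma=(1-\tau-\beta)/2$. Then (A.2) holds for large $p$. The construction has $d\le p^{c_1}$ for a constant $c_1$ and large $p$. With $c=1/(3c_1)$, we therefore have $d^c\le r/z_\tau$ eventually.

To make the covariance nonsingular, replace $D$ by $(D,\zeta I_{2d})$ before choosing $n$. In step 5, replace $Z$ by $(Z,Z^\circ)$, where $Z^\circ$ is an independent standard Gaussian vector. The new block of $a(\nu)$ has norm at most $\zeta\|\Sigma^{-1}\|$ on the unit ball. Choose an inverse-polynomial $\zeta>0$ with
$$P\big(\zeta\|\Sigma^{-1}\|\,\|Z^\circ\|>\delta\big)\le\delta.$$

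The first bound in (A.5) becomes $z_{\tau-2\delta}+\sqrt{p\delta}+\delta$. The bound (A.6) loses a further $\delta$, outside an event of probability $\delta$. For small $c_0$, (A.4) is unchanged and (A.7) holds with $3\delta$ in place of $2\delta$. The same contradiction follows. □

### A.4. Proof of Theorem 3.2

Given a Boolean formula of size $k\ge4$, let $F=1/2$ on satisfying assignments and $F=0$ elsewhere. Apply Lemma 3.1 with $p=1$ and $\delta=1/k$. With probability at least $1-1/k$, we have $\sigma\ge1/4$ if the formula is satisfiable and $\sigma\le1/k$ if it is not.

For one factor,
$$z_\tau\sigma\le q_\tau\le\tilde q_\tau=z_{\tau/2}\sigma.$$
Also $d\le k^{c_1}$ for an absolute constant $c_1$. An approximation of either critical value within the factor $d^{1/(2c_1)}\le\sqrt k$ therefore decides satisfiability for large $k$. □

### A.5. Proof of Theorem 4.1

*The family.* Choose a smooth function $\psi$ from the unit sphere of $\mathbb R^d$ to $[0,1]$. Let it vanish near the coordinate hyperplanes and equal one on an open set $U$ of uniform measure at least $1-\epsilon$.

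Let $\mathcal U$ be an $\epsilon$-net of the unit sphere of $\mathbb R^p$ with $|\mathcal U|\le(3/\epsilon)^p$. For each map $F:\{-1,1\}^d\to\mathcal U$, put
$$A(\nu)=\|\nu\|\,\psi(\nu/\|\nu\|)\,F(\operatorname{sign}\nu).$$

Choose $\bar\phi<1$ so small that, for all $F$ and $\|\phi\|\le\bar\phi$, the Hessian of $S_\phi$ is positive definite on every tangent space of the sphere. Then $S_\phi$ is the support function of a smooth body with positive curvature that contains zero. For $\nu\in U$, its boundary point with normal $\nu$ is
$$\big(1+F(\operatorname{sign}\nu)^T\phi\big)\nu.\tag{A.8}$$
Each call reveals at most one value of $F$.

Let $Q$ be the ball of radius $\bar\phi/2$ centered at zero in $\mathbb R^p$. Choose $n_0$ so that, for $n\ge n_0$, translating its uniform law by $Z/\sqrt n$ costs at most $\epsilon$ in expected TV.

Let $u(z)$ be a nearest point of $\mathcal U$ to $z/\|z\|$, and let $\mu$ be the law of $u(Z)$. Then $u(z)^Tz\ge(1-\epsilon)\|z\|$. Write $\mathcal E$ for the event $\hat\theta(\nu)+r\nu/\sqrt n\in C$.

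*Many distinct values.* Draw the values of $F$ independently from $\mu$. Independently draw $\nu$ uniformly from the sphere and $\hat\phi$ uniformly from $Q$. Draw $Z$ from the standard Gaussian law conditioned on $u(Z)=F(\operatorname{sign}\nu)$, and put $\phi_0=\hat\phi+Z/\sqrt n$. Marginally, $Z$ is standard Gaussian.

Given $F$, the TV distance of the law of $Z$ from the standard Gaussian law equals the distance between $\mu$ and the empirical law of the $2^d$ values of $F$. By Cauchy–Schwarz, its expectation is at most
$$\tfrac12\sqrt{|\mathcal U|/2^d}\le\epsilon/6.$$
The translation argument used for (A.4) now shows that $\phi_0\in Q$ and $\Theta(\phi_0)\subset C$ with probability at least $1-\tau-7\epsilon/6$.

Suppose also that $\nu\in U$ and $(1-\epsilon)\|Z\|\ge r$. By (A.8), the point $\hat\theta(\nu)+r\nu/\sqrt n$ lies on the segment from zero to a boundary point of $\Theta(\phi_0)$. Hence
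$$P(\mathcal E)\ge1-\tau-\tfrac{13}{6}\epsilon-P\big((1-\epsilon)\|Z\|<r\big).\tag{A.9}$$

*Few distinct values.* Put $k=\lceil G^2/\epsilon\rceil$ and draw $u_1,\dots,u_k$ independently from $\mu$. Give each sign vector an independent uniform label in $\{1,\dots,k\}$, and let $F$ return the $u_i$ with that label.

The answers to $G$ adaptive calls can be coupled with those of the first experiment until two distinct queried sign vectors share a label. This has probability at most $G^2/(2k)\le\epsilon/2$. So $P(\mathcal E)$ changes by at most $\epsilon/2$.

Next replace the uniform $\hat\phi$ by data generated from a parameter uniform on $Q$. This costs at most $\epsilon$. By (A.9) and averaging, some fixed $F$ with at most $k$ values and some fixed $\phi_0$ satisfy the stated probability bound.

For this $F$ and every $t>0$, a union bound gives $P(J(Z)>t)\le ke^{-t^2/2}$. Therefore $q_\tau\le\sqrt{2\log(k/\tau)}$. □

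## References

Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M., 1998. Proof verification and the hardness of approximation problems. J. ACM 45, 501–555.

Barron, A.R., 1993. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory 39, 930–945.

Berk, R., Brown, L., Buja, A., Zhang, K., Zhao, L., 2013. Valid post-selection inference. Ann. Statist. 41, 802–837.

Berthet, Q., Rigollet, P., 2013. Complexity theoretic lower bounds for sparse principal component detection. In: Conference on Learning Theory.

Bodlaender, H.L., Gritzmann, P., Klee, V., van Leeuwen, J., 1990. Computational complexity of norm-maximization. Combinatorica 10, 203–225.

Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., Simonovits, M., 2001. Deterministic and randomized polynomial-time approximation of radii. Mathematika 48, 63–105.

Briët, J., Regev, O., Saket, R., 2017. Tight hardness of the non-commutative Grothendieck problem. Theory Comput. 13.

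Froese, V., Grillo, M., Skutella, M., 2025. Complexity of injectivity and verification of ReLU neural networks. In: Conference on Learning Theory.

Gao, C., Shan, L., Srinivas, V., Vijayaraghavan, A., 2025. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723.

Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G., 1980. The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. 20, 223–228.

Liao, Y., Simoni, A., 2019. Bayesian inference for partially identified smooth convex models. J. Econometrics 211, 338–360.

Molinari, F., 2020. Microeconometrics with partial identification. In: Handbook of Econometrics, vol. 7A. arXiv:2004.11751.

Ong, S.J., Vadhan, S., 2008. An equivalence between zero knowledge and commitments. In: Theory of Cryptography Conference, 482–500.

Sahai, A., Vadhan, S., 2003. A complete problem for statistical zero knowledge. J. ACM 50, 196–249.

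Scheffé, H., 1953. A method for judging all contrasts in the analysis of variance. Biometrika 40, 87–104.

Suess, D., Rudnicki, Ł., Maciel, T.O., Gross, D., 2017. Error regions in quantum state tomography: computational complexity caused by geometry of quantum states. New J. Phys. 19. arXiv:1608.00374.

Zhang, Y., Wainwright, M.J., Jordan, M.I., 2014. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In: Conference on Learning Theory.
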